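\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{\textsc{On the price of cosmic divergence\\ for nonexpansive mappings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The iterates of a fixed-point free nonexpansive mapping $T$ on a Euclidean
space go to infinity, but their direction need not converge. We ask how often
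it can change. The first $n$ iterates make at most
$C\ln(n/\|T^nx\|)/\ln\sec\theta+O(1)$ turns through an angle $\theta$, where
$C$ is an absolute constant. One can take $C=1$ in the plane, and in every
dimension for compositions of two projectors or of two proximity operators.
A proximity operator attains this bound up to $O(1)$. In $\RR^3$, the value
$C=1$ fails for general $T$.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a Euclidean space, $T\colon X\to X$ is nonexpansive
(that is, $1$-Lipschitz), $x\in X$, and $x_n:=T^nx$. The set $\cran(\Id-T)$ is
convex \cite{Pazy}, and $v$ denotes its element of least norm. We start from
the following form of Pazy's theorem.\footnote{See also \cite[Fact~1.1]{BDM}.
Finite dimension is what makes an unbounded orbit tend to infinity
\cite{Calka}.}

\begin{fact}[\textbf{Pazy; \cite{Pazy}}]\label{f:Pazy}
We have $x_n/n\to-v$. If $\Fix T=\varnothing$, then $\|x_n\|\to\infty$.
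\end{fact}

Suppose that $\Fix T=\varnothing$. Bauschke, Douglas and Moursi \cite{BDM}
speak of \emph{cosmic convergence} when the directions $Q_n:=x_n/\|x_n\|$
converge. This is automatic if $v\neq0$. They proved it in several cases with
$v=0$, for instance for the composition of two projectors in the plane, and
conjectured it in general. Ryu \cite{Ryu} refuted the conjecture with a
proximity operator on $\RR^2$. Later work treats Banach spaces \cite{GK} and
compares the limiting direction of gradient descent with that of the
regularization path \cite{JDST}.

These results concern the limit or the cluster points of $(Q_n)$. We count its
oscillations instead. Let $\theta\in\left]0,\pi/2\right[$, and write
$\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors. A
\emph{$\theta$-chain} is a list of indices $1\le n_0<\dots<n_k$ such that
$\angle(x_{n_{i-1}},x_{n_i})\ge\theta$ for $1\le i\le k$. The $k$ pairs
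$(n_{i-1},n_i)$ are its \emph{turns}. For large $n$, set
\begin{equation}
\boxed{\;
\begin{aligned}
N_\theta(n)&:=\text{the largest number of turns of a $\theta$-chain in
$\{1,\dots,n\}$},\\
\Lambda(n)&:=\ln\big(n/\|x_n\|\big).
\end{aligned}\;}
\end{equation}
Cosmic convergence means that every $N_\theta$ is bounded. The quantity
$\Lambda(n)$ measures the loss of average speed. It is bounded below, and it
is bounded exactly when $v\ne0$.

\emph{Our goal is to show that every turn is paid for by a loss of speed, and
to find the rate of exchange.}

The answer takes the form\footnote{The terms $O(1)$ may depend on $T$, $x$ and
$\theta$, but never on $n$ or on the chain under consideration.}
\begin{equation}\label{e:main}
\boxed{\;N_\theta(n)\le C\,\frac{\Lambda(n)}{\ln\sec\theta}+O(1).\;}
\end{equation}
With $C=1$, this reads $\|x_n\|/n=O\big((\cos\theta)^{N_\theta(n)}\big)$: each
turn costs a factor $\cos\theta$. We prove this for every $T$ in the plane
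(Theorem~\ref{t:plane}) and for compositions of two proximity operators in
every dimension (Theorem~\ref{t:prox}). Equality can hold, and it can do so
for orbits whose growth is as close to linear as we please
(Example~\ref{ex:sharp}). For arbitrary $T$, \eqref{e:main} holds with a
constant $C$ that depends neither on $T$, nor on $\theta$, nor on $\dim X$
(Theorem~\ref{t:general}). This constant must exceed $1$ as soon as
$\dim X\ge3$ (Example~\ref{ex:spiral}).

We know of no earlier estimate of $N_\theta(n)$. The nearest quantitative
results seem to be the variational inequalities for linear ergodic averages
\cite{JOR,AR} and the self-contractedness of proximal-gradient sequences
\cite{BD}. We compare with them below. Our notation follows \cite{BC} and
\cite{BDM}.

\section{Results}

\subsection{Auxiliary results}

Two elementary estimates will be used repeatedly. For nonzero $a,b\in X$,
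\begin{equation}\label{e:angle}
\angle(a,b)\le\pi\min\{1,\|a-b\|/\|b\|\},
\end{equation}
and comparing the orbits of $x$ and of any $y\in X$ gives
\begin{equation}\label{e:basic}
\|x_n\|\le\|x\|+2\|y\|+n\|Ty-y\|.
\end{equation}
Item \ref{l:mono1} of the next lemma is due to Ryu \cite[Theorem~5.1]{Ryu}. We
include a proof that does not require $x_{n+1}-x_n\to0$.

\begin{lemma}\label{l:mono}
Suppose that $\Fix T=\varnothing$. Then the following hold:
\begin{enumerate}
\item\label{l:mono1}
If $q$ is a cluster point of $(Q_n)$, then $\scal{Ty-y}{q}\ge0$ for every
$y\in X$.
\item\label{l:mono2}
For every $\varepsilon>0$ there is $\bar n$ such that, whenever
$\bar n\le n\le m$ and $0\le i\le m$,
\[
\|x_i\|\le(1+\varepsilon)\|x_m\|
\quad\text{and}\quad
\scal{x_i}{Q_n}\le\big(\cos\angle(x_n,x_m)+\varepsilon\big)\|x_m\|.
\]
\item\label{l:mono3}
There is $\bar n$ such that every $\theta$-chain with $n_0\ge\bar n$ satisfies
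\[
\|x_{n_{i-1}}\|\le(1-\theta^2/4)\|x_{n_i}\|\quad(1\le i\le k)
\qquad\text{and}\qquad
\sum_{i=0}^k\frac1{\|x_{n_i}\|}\le\frac4{\theta^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:mono1}: If $v\ne0$, then $q=-v/\|v\|$, and $\scal{y-Ty}{v}\ge\|v\|^2$
by the definition of $v$. So let $v=0$ and $Q_{k_j}\to q$. The steps of the
orbit are bounded, hence $Q_{k_j+i}\to q$ for each fixed $i$. For fixed $z$ we
have $\|x_k-z\|=\|x_k\|-\scal{z}{Q_k}+o(1)$. Thus
$\|x_{k+1}-Ty\|\le\|x_k-y\|$ yields
\[
\|x_{k_j+i+1}\|-\|x_{k_j+i}\|\le\scal{Ty-y}{q}+o(1)\qquad(j\to\infty).
\]
Sum over $0\le i<h$ and use $\|x_{k_j+h}-x_{k_j}\|\le\|x_h-x\|$ to get
$-\|x_h-x\|\le h\scal{Ty-y}{q}$. Now divide by $h$ and apply
Fact~\ref{f:Pazy}.

\ref{l:mono2}: The distance $\delta_n$ from $Q_n$ to the set of cluster points
tends to $0$ by compactness. By \ref{l:mono1},
\begin{equation}\label{e:almost}
\scal{x_m-x_i}{Q_n}\ge-\delta_n\|x_m-x_i\|\qquad(i\le m).
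\end{equation}
Let $i$ maximize $\|x_i\|$ over $\{0,\dots,m\}$. Then $i\to\infty$ as
$m\to\infty$, and \eqref{e:almost} with $n=i$ gives
$\|x_m\|\ge(1-2\delta_i)\|x_i\|$. This proves the first inequality. The second
follows from the first and \eqref{e:almost}.

\ref{l:mono3}: Use \ref{l:mono2} with $i=n$ and $\varepsilon=\theta^2/12$,
together with $\cos\theta\le1-\theta^2/3$. For the sum, enlarge $\bar n$ so
that $\|x_n\|\ge1$ for $n\ge\bar n$.
\end{proof}

Call $y\in X$ \emph{radial} if $y=\lambda(Ty-y)$ for some $\lambda\ge0$. The
radial points are the values at $0$ of the resolvents of $\Id-T$, and the next
lemma collects standard properties of Yosida approximations
(compare \cite[Proposition~2.6]{Brezis}).

\begin{lemma}\label{l:radial}
Let $y=\lambda w$ and $y'=\lambda'w'$ be radial, where $w=Ty-y$ and
$w'=Ty'-y'$. Then $\|w\|\le\|T0\|$ and
\begin{equation}\label{e:radial}
(\lambda+\lambda')\|w-w'\|^2\le(\lambda'-\lambda)\big(\|w\|^2-\|w'\|^2\big).
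\end{equation}
If $\lambda<\lambda'$ or $\|y\|<\|y'\|$, then $\scal{w}{w'}\ge\|w'\|^2$.
\end{lemma}

\begin{proof}
Since $\Id-T$ is monotone, $\scal{w-w'}{\lambda w-\lambda'w'}\le0$, and this is
\eqref{e:radial}. If $\lambda<\lambda'$, then \eqref{e:radial} gives
$\|w-w'\|^2\le\|w\|^2-\|w'\|^2$, i.e., $\scal{w}{w'}\ge\|w'\|^2$. Comparison
with the radial point $0$ now yields $\|w\|\le\|T0\|$. Finally, replacing
$\|w-w'\|$ by $\big|\|w\|-\|w'\|\big|$ in \eqref{e:radial}, we obtain
$(\|w\|-\|w'\|)(\|y\|-\|y'\|)\le0$. So $\|y\|<\|y'\|$ forces $\|w\|\ge\|w'\|$
and hence $\lambda<\lambda'$.
\end{proof}

\subsection{The two-dimensional case}

A planar orbit cannot reverse its sense of rotation without passing close to a
radial point. This leads to the following result.

\begin{theorem}\label{t:plane}
Suppose that $\dim X=2$ and $\Fix T=\varnothing$. Then \eqref{e:main} holds
with $C=1$.
\end{theorem}

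\begin{proof}
Set $\delta:=\|Tx-x\|$, which bounds every step of the orbit. Choose $\bar n$
as in Lemma~\ref{l:mono}\ref{l:mono2}, with $\varepsilon=1/4$, and as in
Lemma~\ref{l:mono}\ref{l:mono3}. Enlarge it so that, for $m\ge\bar n$, we have
$\theta^2\|x_m\|>8\delta$ and every $y$ within distance $\delta$ of $x_m$
satisfies $\scal{y}{q}>0$ for some cluster point $q$ of $(Q_n)$.

By Lemma~\ref{l:mono}\ref{l:mono2}, $\angle(x_l,x_m)<2\pi/3$ for
$l,m\ge\bar n$. Let $\varphi_m\in\left]-2\pi/3,2\pi/3\right[$ be the oriented
angle from $x_{\bar n}$ to $x_m$. Since $2\pi-|\varphi_l-\varphi_m|>2\pi/3$,
we have $\angle(x_l,x_m)=|\varphi_l-\varphi_m|$.

Take a $\theta$-chain in $\{1,\dots,n\}$ with $N_\theta(n)$ turns and delete
its indices below $\bar n$. Group the remaining turns into maximal runs along
which $\varphi$ moves in the same sense. Let these runs have $k_1,\dots,k_r$
turns and endpoints $m_0<\dots<m_r$. Then the differences
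$\varphi_{m_j}-\varphi_{m_{j-1}}$ alternate in sign, and
\begin{equation}\label{e:runs}
k_j\theta\le|\varphi_{m_j}-\varphi_{m_{j-1}}|<2\pi/3,
\qquad k_1+\dots+k_r\ge N_\theta(n)-\bar n.
\end{equation}
For $j=1,\dots,r-1$ in succession, replace $m_j$ by an index in
$[m_{j-1},m_{j+1}]$ at which $\varphi$ is largest (if $m_j$ is a peak) or
smallest (if it is a trough). The new index lies strictly between its
neighbours, and \eqref{e:runs} is preserved. In particular,
$m_0<\dots<m_r$ is a $\theta$-chain.

Let $1\le j<r$. Because $\varphi$ has a local extremum at $m_j$, the values of
$y\mapsto\det(y,Ty)$ at $x_{m_j-1}$ and at $x_{m_j}$ have a nonpositive
product. Hence this function vanishes at some $y_j\in[x_{m_j-1},x_{m_j}]$, and
$w_j:=Ty_j-y_j$ is a nonzero multiple of $y_j$. The multiple is positive by
Lemma~\ref{l:mono}\ref{l:mono1} and the choice of $\bar n$. So $y_j$ is
radial.

Next, $\|y_j-x_{m_j}\|\le\delta$ and Lemma~\ref{l:mono}\ref{l:mono3} give
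$\|y_{j-1}\|<\|y_j\|$ for $2\le j<r$. Induction shows that
$\cos k\theta\le(\cos\theta)^k$ when $k\theta\le\pi$. Therefore
Lemma~\ref{l:radial}, \eqref{e:angle} and \eqref{e:runs} yield
\[
\frac{\|w_j\|}{\|w_{j-1}\|}\le\cos\angle(y_{j-1},y_j)
\le(\cos\theta)^{k_j}+\frac{\pi\delta}{\|x_{m_{j-1}}\|}
+\frac{\pi\delta}{\|x_{m_j}\|}.
\]
The $k_j$ are less than $\pi/\theta$, the error terms have a bounded sum by
Lemma~\ref{l:mono}\ref{l:mono3}, and $\|w_1\|\le\|T0\|$. Consequently,
\begin{equation}\label{e:wj}
(k_2+\dots+k_j)\ln\sec\theta\le-\ln\|w_j\|+O(1)\qquad(1\le j<r).
\end{equation}
Fix an integer $b$ with $(1-\theta^2/4)^b\le1/8$. If $r\le b$, then
$N_\theta(n)\le\bar n+b\pi/\theta$ and we are done. Otherwise take $j=r-b$.
Then $\|y_j\|\le\|x_{m_r}\|/8+\delta\le\|x_n\|/4+\delta$, so \eqref{e:basic}
gives $\|w_j\|\ge\|x_n\|/(4n)$ for large $n$. Moreover,
$k_2+\dots+k_j\ge N_\theta(n)-O(1)$ by \eqref{e:runs}. Now apply \eqref{e:wj}.
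\end{proof}

\subsection{Composition of two proximity operators}

Here $f$ and $g$ are proper lower semicontinuous convex functions on $X$, with
proximity operators $P_f=(\Id+\partial f)^{-1}$ and $P_g$, and
\begin{equation}
\boxed{\;T=P_gP_f.\;}
\end{equation}
This covers the compositions of two projectors and the proximity operators
studied in \cite{BDM}. It also covers the proximal-gradient method with step
size at most $1/L$ for an $L$-Lipschitz gradient, because such a gradient step
is a proximity operator \cite{Moreau}. B\"ohm and Daniilidis \cite{BD} showed
that proximal-gradient sequences are \emph{self-contracted}: $\|x_m-x_k\|$ is
nonincreasing in $k\le m$. We need the stronger statement that this remains
true after division by $m-k$.

\begin{theorem}\label{t:prox}
Set $a_n:=(x_n-x)/n$. Then the following hold:
\begin{enumerate}
\item\label{t:prox1}
For each $m$, the quotient $\|x_m-x_k\|/(m-k)$ is nonincreasing in
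$k\in\{0,\dots,m-1\}$.
\item\label{t:prox2} \textbf{\emph{(cosine law)}}
If $1\le n\le m$, then $\scal{a_n}{a_m}\ge\|a_m\|^2$. Thus, when $a_m\ne0$,
\[
\|a_m\|\le\|a_n\|\cos\angle(a_n,a_m).
\]
\item\label{t:prox3}
If $\Fix T=\varnothing$, then \eqref{e:main} holds with $C=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:prox1}: Since the starting point is arbitrary, it suffices to compare
$k=0$ with $k=1$, for $m\ge2$. For $i\ge1$, set
\[
u_i:=P_fx_{i-1},\qquad p_i:=x_{i-1}-u_i\in\partial f(u_i),\qquad
q_i:=u_i-x_i\in\partial g(x_i).
\]
Put $d_i:=x_i-x_{i-1}=-(p_i+q_i)$ and, for $i\ge2$,
$d_i':=u_i-u_{i-1}=-(p_i+q_{i-1})$. Put also $D:=x_m-x_0$, $D':=x_m-x_1$ and
$U:=u_m-u_1$, so that $D-U=-(p_1+q_m)$. The subgradient inequality gives
\begin{equation}\label{e:cyclic}
\begin{aligned}
\scal{p_1}{U}&\le f(u_m)-f(u_1)\le\textstyle\sum_{i=2}^m\scal{p_i}{d_i'},\\
\scal{q_1}{D'}&\le g(x_m)-g(x_1)\le\textstyle\sum_{i=2}^m\scal{q_i}{d_i}.
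\end{aligned}
\end{equation}
Whenever $d=-(p+q)$, we have $2\scal{p}{d}=\|q\|^2-\|p\|^2-\|d\|^2$. Hence the
right sides of \eqref{e:cyclic} telescope:
\[
2\sum_{i=2}^m\big(\scal{p_i}{d_i'}+\scal{q_i}{d_i}\big)
=\|q_1\|^2-\|q_m\|^2-\sum_{i=2}^m\big(\|d_i'\|^2+\|d_i\|^2\big).
\]
For the left sides, the same identity gives
\begin{align*}
2\scal{p_1}{U}+2\scal{q_1}{D'}
&=-2\scal{d_1}{D}-2\scal{p_1}{D-U}-2\scal{q_1}{d_1}\\
&=\|D'\|^2-\|D\|^2+\|D-U\|^2+\|q_1\|^2-\|q_m\|^2.
\end{align*}
Now $D=(D-U)+\sum_{i=2}^md_i'$ is a sum of $m$ vectors, and
$D'=\sum_{i=2}^md_i$ is a sum of $m-1$ vectors. By \eqref{e:cyclic} and
Cauchy--Schwarz,
\[
\|D\|^2-\|D'\|^2\ge\|D-U\|^2+\sum_{i=2}^m\|d_i'\|^2+\sum_{i=2}^m\|d_i\|^2
\ge\frac{\|D\|^2}{m}+\frac{\|D'\|^2}{m-1}.
\]
This rearranges to $\|D'\|/(m-1)\le\|D\|/m$.

\ref{t:prox2}: By \ref{t:prox1}, $\|ma_m-na_n\|\le(m-n)\|a_m\|$. Hence
$\scal{ma_m-na_n}{a_m}\le(m-n)\|a_m\|^2$, which is the claim.

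\ref{t:prox3}: Take a longest $\theta$-chain in $\{1,\dots,n\}$ and delete its
indices below the $\bar n$ of Lemma~\ref{l:mono}\ref{l:mono3}. We may assume
that a chain $n_0<\dots<n_k$ remains; then $k\ge N_\theta(n)-\bar n$. By
\eqref{e:angle}, $\angle(a_m,x_m)\le\pi\|x\|/\|x_m\|$. So \ref{t:prox2} and
Lemma~\ref{l:mono}\ref{l:mono3} give
\[
\|a_n\|\le\|a_1\|\prod_{i=1}^k\Big(\cos\theta+\frac{\pi\|x\|}{\|x_{n_{i-1}}\|}
+\frac{\pi\|x\|}{\|x_{n_i}\|}\Big)=O\big((\cos\theta)^k\big).
\]
Since $-\ln\|a_n\|=\Lambda(n)+o(1)$, the result follows.
\end{proof}

The next example shows that Theorems~\ref{t:plane} and
\ref{t:prox}\ref{t:prox3} cannot be improved. It also shows that no sublinear
lower bound on $\|x_n\|$ implies cosmic convergence. Its orbit zigzags along
ever longer legs, as in \cite{KN} and \cite{Ryu}, and the function is recovered
from the orbit as in \cite[Theorem~24.8]{Rock}.

\begin{example}\label{ex:sharp}
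Let $\theta\in\left]0,\pi/2\right[$ and let $\varepsilon_n\to0$. There is a
convex function $f\colon\RR^2\to\RR$ such that, for $T=P_f$ and $x=0$, we have
$\Fix T=\varnothing$, $v=0$, $\|x_n\|\ge\varepsilon_nn$ for large $n$, and
\[
N_\theta(n)=\frac{\Lambda(n)}{\ln\sec\theta}+O(1)\to\infty.
\]
\end{example}

\begin{proof}
We may assume that $\varepsilon_n\ge n^{-1/2}$. Fix $\eta>0$ with
$\theta/2+\eta<\pi/4$. For $i\ge0$, set $\varphi_i:=\theta/2+2^{-i}\eta$ and
\[
e_i:=\big(\cos\varphi_i,(-1)^i\sin\varphi_i\big),\qquad
s_0:=1,\qquad s_{i+1}:=s_i\cos(\varphi_i+\varphi_{i+1}).
\]
Given integers $0=t_0<t_1<\cdots$, put $d_n:=s_ie_i$ for $t_i<n\le t_{i+1}$,
and $x_n:=d_1+\dots+d_n$. Choose each $t_{i+1}$ in turn so large that
$\angle(x_{t_{i+1}},e_i)\le2^{-i}\eta$ and that
$\varepsilon_n\le s_{i+1}/\sqrt2$ for all $n>t_{i+1}$.

For $i<j$ we have $\angle(e_i,e_j)\le\varphi_i+\varphi_{i+1}$, so
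$\scal{s_ie_i}{s_je_j}\ge s_{i+1}s_j\ge s_j^2$. Hence
\begin{equation}\label{e:steps}
\|d_l\|^2\le\scal{d_k}{d_l}\le\|d_k\|^2\qquad(k\le l).
\end{equation}
Set $h_n:=-\sum_{l=1}^n\|d_l\|^2$ and
$f(y):=\sup_{k\ge1}\big(h_k-\scal{d_k}{y-x_k}\big)$. At $y=x_n$, the $k$th
term is at most $h_n$: use the first inequality in \eqref{e:steps} if $k<n$,
and the second if $k>n$. It equals $h_n$ for $k=n$. Thus $f$ is finite, convex
and $1$-Lipschitz, and $-d_n\in\partial f(x_n)$. In other words,
$x_n=P_fx_{n-1}$.

Let $i\ge1$ and $t_i<n\le t_{i+1}$. The first coordinate shows that
$\|x_n\|\ge ns_i/\sqrt2\ge\varepsilon_nn$. So $\Fix T=\varnothing$, while
$v=0$ because $d_n\to0$. Moreover,
$\Lambda(n)\le\ln(\sqrt2/s_i)=i\ln\sec\theta+O(1)$. The polar angles of
$x_{t_1},\dots,x_{t_i}$ alternate in sign and have moduli in
$\left[\theta/2,\pi/2\right[$, so $N_\theta(n)\ge i-1$. The reverse estimate
is Theorem~\ref{t:prox}\ref{t:prox3}.
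\end{proof}

\subsection{General nonexpansive mappings}

We return to an arbitrary nonexpansive $T$ and compare the orbit of $0$ with the
radial points. For $n\ge1$, let $w_n$ be the fixed point of the Banach
contraction $w\mapsto T((n-1)w)/n$. Then $y=(n-1)w_n$ is radial, with
$Ty-y=w_n$. Set
\begin{equation}
\boxed{\;z_n:=T^n0,\qquad a_n:=z_n/n,\qquad
\alpha_j:=\|a_{2^j}\|,\qquad\sigma_j:=\|w_{2^j}\|.\;}
\end{equation}
We have $a_1=w_1=T0$ and $\|z_m-z_n\|\le\|z_{m-n}\|$ for $n\le m$. Hence
$(\alpha_j)$ is nonincreasing. So is $(\sigma_j)$, by Lemma~\ref{l:radial}.
For $j\ge0$ and a nonincreasing nonnegative sequence $s$, write
\[
B_j:=\{m\in\mathbb N\mid 2^{j-1}<m\le2^j\},\qquad
F_j(s):=\sum_{l=1}^j2^{-l/2}\big(s_{j-l}^2-s_j^2\big)^{1/2}.
\]
As is customary for variational inequalities (see \cite{AR} and the references
there), we treat increments within one block $B_j$ separately from increments
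between blocks. In the next lemma, \ref{l:block1} uses Rademacher--Menshov
chaining, and the recursion behind \ref{l:block2} goes back to Neyman
\cite{Neyman}.

\begin{lemma}\label{l:block}
Let $j\ge0$. Then the following hold:
\begin{enumerate}
\item\label{l:block1}
If $m_0<\dots<m_r$ lie in $B_j$, then
$\big(\sum_{i=1}^r\|a_{m_i}-a_{m_{i-1}}\|^2\big)^{1/2}\le5F_j(\alpha)$.
\item\label{l:block2}
$\|a_{2^j}-w_{2^j}\|\le F_j(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:block1}: Put $b:=a_{2^j}$ and $u_m:=z_m-mb$. Let $1\le l\le j$ and
$h:=2^{j-l}$. The vectors $z_{ih}-z_{(i-1)h}$, $1\le i\le2^l$, have mean $hb$
and norm at most $h\alpha_{j-l}$. Hence
\[
\sum_{i=1}^{2^l}\|u_{ih}-u_{(i-1)h}\|^2
\le2^{2j-l}\big(\alpha_{j-l}^2-\alpha_j^2\big).
\]
Each $[m_{i-1},m_i]$ is a union of nonoverlapping dyadic intervals of lengths
$2^{j-l}$, $1\le l\le j$, with at most two of each length. No dyadic interval
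is used for two values of $i$. Minkowski's inequality therefore gives
\[
\Big(\sum_{i=1}^r\|u_{m_i}-u_{m_{i-1}}\|^2\Big)^{1/2}
\le V:=\sqrt2\,2^jF_j(\alpha).
\]
As $u_{2^j}=0$, this also shows that $\|u_m\|\le V$ on $B_j$. Finally,
$a_m-a_k=(u_m-u_k)/m+(1/m-1/k)u_k$. So the quantity to be estimated is at most
$2^{1-j}V+2^{-j}V=3\sqrt2\,F_j(\alpha)$.

\ref{l:block2}: Since $T(kw_{k+1})=(k+1)w_{k+1}$, we have
\[
\|z_{k+1}-(k+1)w_{k+1}\|\le\|z_k-kw_{k+1}\|
\le\|z_k-kw_k\|+k\|w_{k+1}-w_k\|.
\]
Thus $\|a_{2^j}-w_{2^j}\|\le2^{-j}\sum_{1\le k<2^j}k\|w_{k+1}-w_k\|$. By
\eqref{e:radial}, $k\|w_{k+1}-w_k\|^2\le\|w_k\|^2-\|w_{k+1}\|^2$. By
Cauchy--Schwarz, the terms with $2^{j-l}\le k<2^{j-l+1}$ add up to at most
$\sqrt2\,2^{j-l}(\sigma_{j-l}^2-\sigma_j^2)^{1/2}$. Sum over $l\ge1$ and use
$\sqrt2\,2^{-l}\le2^{-l/2}$.
\end{proof}

\begin{lemma}\label{l:sum}
There is an absolute constant $C_0$ such that, for every nonincreasing
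nonnegative sequence $s$ and every $J$, the following hold:
\begin{enumerate}
\item\label{l:sum1}
$\sum_{j\le J}F_j(s)^2\le C_0(s_0^2-s_J^2)$.
\item\label{l:sum2}
If $s_J>0$ and $E_j(s):=\min\{1,F_j(s)/s_j\}$, then
$\sum_{j\le J}E_j(s)^2\le C_0\ln(s_0/s_J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(b_j)$ is nonincreasing, then $\sum_{j=l}^J(b_{j-l}-b_j)\le l(b_0-b_J)$.
So, for $0<\rho<1$, Cauchy--Schwarz gives
\begin{equation}\label{e:conv}
\sum_{j\le J}\Big(\sum_{l=1}^j\rho^l(b_{j-l}-b_j)^{1/2}\Big)^2
\le\Big(\sum_{l\ge1}\rho^l\Big)\Big(\sum_{l\ge1}l\rho^l\Big)(b_0-b_J).
\end{equation}

\ref{l:sum1}: Take $b_j=s_j^2$ and $\rho=2^{-1/2}$.

\ref{l:sum2}: Take $b_j=\ln s_j$. Call $j\le J$ \emph{steep} if
$b_{j-l}-b_j>l/8$ for some $l\in\{1,\dots,j\}$. Select such an interval
$\left]j-l,j\right]$ for the largest steep $j$, then one for the largest steep
index not exceeding $j-l$, and so on. These intervals are disjoint and cover
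the steep indices. Hence there are at most $8(b_0-b_J)$ steep indices, and each
contributes at most $1$. If $j$ is not steep, then $e^t-1\le te^t$ gives
\[
s_{j-l}^2/s_j^2-1\le2e^{l/4}(b_{j-l}-b_j)\qquad(1\le l\le j).
\]
So \eqref{e:conv}, with $\rho=e^{1/8}/\sqrt2<1$, bounds the contribution of
these indices.
\end{proof}

\begin{theorem}\label{t:general}
There is an absolute constant $C$ such that \eqref{e:main} holds for every
Euclidean space $X$, every nonexpansive $T\colon X\to X$ with
$\Fix T=\varnothing$, every $x\in X$, and every
$\theta\in\left]0,\pi/2\right[$.
\end{theorem}

\begin{proof}
For $n\ge1$, the vectors $z_n$ and $w_n$ are nonzero. Since
$\|z_n-x_n\|\le\|x\|$, we have $\angle(z_n,x_n)\to0$ and
$-\ln\|a_n\|=\Lambda(n)+o(1)$. It suffices to bound $k$ for a $\theta$-chain
$\bar n\le n_0<\dots<n_k\le n$, where $\bar n$ is large in terms of $T$, $x$
and $\theta$. Lemma~\ref{l:mono} will be applied to the orbit $(z_n)$.

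\emph{Case 1: $\cos\theta<1/9$.}
Let $\varepsilon:=(\cos\theta)/10$ and let $(h,m)$ be a turn. For $\bar n$
large, $\cos\angle(z_h,z_m)\le\cos\theta+\varepsilon$. If $h\le i\le m$, then
$\|z_i-z_h\|\le\|z_{i-h}\|$ and Lemma~\ref{l:mono}\ref{l:mono2} yield
\[
\|z_i\|^2-\|z_{i-h}\|^2\le2\scal{z_i}{z_h}-\|z_h\|^2
\le2(\cos\theta+2\varepsilon)\|z_h\|\|z_m\|-\|z_h\|^2.
\]
Write $m=ph+r$ with $p\ge1$ and $0\le r<h$, and sum over $i=r+h,r+2h,\dots,m$.
By Lemma~\ref{l:mono}\ref{l:mono2} again,
$\|z_r\|^2-\|z_h\|^2\le3\varepsilon\|z_h\|^2\le6\varepsilon\|z_h\|\|z_m\|$.
We obtain $\|z_m\|\le p(2\cos\theta+10\varepsilon)\|z_h\|$, and so
\[
\|a_m\|\le3\cos\theta\,\|a_h\|\le(\cos\theta)^{1/2}\|a_h\|.
\]
Therefore $\|a_{n_k}\|\le(\cos\theta)^{k/2}\|T0\|$. Writing $n=pn_k+r$ in the
same way, we get $\|z_n\|\le p\|z_{n_k}\|+\|z_r\|\le3p\|z_{n_k}\|$, whence
$\|a_n\|\le3\|a_{n_k}\|$. This proves \eqref{e:main} with $C=2$.

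\emph{Case 2: $\cos\theta\ge1/9$.}
Set $\gamma:=\theta/2$. For $\bar n$ large, our chain is a $\gamma$-chain for
$(z_n)$. Let $n\in B_J$. Call a turn \emph{short} if both of its indices lie in
the same block, and \emph{long} otherwise.

Let $\nu_j$ be the number of short turns in $B_j$. We claim that
\begin{equation}\label{e:short}
\gamma^2\nu_j\le1000\,E_j(\alpha)^2.
\end{equation}
If $E_j(\alpha)\le1/10$, then $\|a_m\|\ge\alpha_j/2$ on $B_j$ by
Lemma~\ref{l:block}\ref{l:block1}. The same lemma and \eqref{e:angle} then give
$\gamma^2\nu_j\le100\pi^2E_j(\alpha)^2$. Now let $E_j(\alpha)>1/10$ and
$\nu_j\ge1$, and let $h$ and $m$ be the first and last indices of the chain in
$B_j$. Since $m-h<h$, we have $\|z_m\|\le\|z_h\|+\|z_{m-h}\|\le3\|z_h\|$. By
Lemma~\ref{l:mono}\ref{l:mono3}, $(1-\gamma^2/4)^{\nu_j}\ge1/3$. So
$\gamma^2\nu_j\le4\ln3<5$, and \eqref{e:short} holds in this case too.

We turn to the long turns. By Lemma~\ref{l:block} and \eqref{e:angle},
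\[
\angle(z_m,w_{2^j})\le\eta_j:=5\pi E_j(\alpha)+\pi E_j(\sigma)
\qquad(m\in B_j).
\]
For $i<j$, Lemma~\ref{l:radial} gives
$\cos\angle(w_{2^i},w_{2^j})\ge\sigma_j/\sigma_i$. As $\cos t\le e^{-t^2/2}$
on $[0,\pi/2]$, the square of this angle is at most
$2\ln(\sigma_i/\sigma_j)$. Hence a long turn from $B_i$ to $B_j$ satisfies
\[
\gamma^2\le3\eta_i^2+3\eta_j^2+6\ln(\sigma_i/\sigma_j).
\]
Each block meets at most two long turns, and the corresponding intervals
$[i,j]$ do not overlap. Summing, and using \eqref{e:short} and
Lemma~\ref{l:sum}\ref{l:sum2}, we find an absolute constant $C_1$ such that
\[
\gamma^2k\le C_1\big(\ln(\alpha_0/\alpha_J)+\ln(\sigma_0/\sigma_J)\big).
\]
Since $n\le2^J<2n$, Lemma~\ref{l:mono}\ref{l:mono2} gives
$\alpha_J\ge\|a_n\|/4$. Applying \eqref{e:basic} to $z_{2^J}$ with
$y=(2^J-1)w_{2^J}$ gives $\sigma_J\ge\alpha_J/3$. So both logarithms are at
most $\Lambda(n)+O(1)$. It remains to note that
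$\ln\sec\theta\le(1-\cos\theta)/\cos\theta\le18\gamma^2$.
\end{proof}

The same estimates make the limit in Fact~\ref{f:Pazy} quantitative. For affine
$T$, the quotients below are ergodic averages of a linear contraction, and the
inequality is, apart from the constant, that of Jones, Ostrovskii and
Rosenblatt \cite{JOR}.

\begin{corollary}\label{c:var}
There is an absolute constant $C'$ such that, for every nonexpansive $T$, with
or without fixed points, and all $1\le n_0<n_1<\cdots$,
\[
\sum_{i\ge1}\Big\|\frac{x_{n_i}-x}{n_i}-\frac{x_{n_{i-1}}-x}{n_{i-1}}\Big\|^2
\le C'\big(\|x-Tx\|^2-\|v\|^2\big).
\]
\end{corollary}

\begin{proof}
After a translation, $x=0$. By Lemma~\ref{l:block}, the increments within $B_j$
contribute at most $25F_j(\alpha)^2$, and
$\|a_m-w_{2^j}\|\le G_j:=5F_j(\alpha)+F_j(\sigma)$ on $B_j$. By
\eqref{e:radial}, an increment from $B_i$ to $B_j$, where $i<j$, then
contributes at most $3(G_i^2+G_j^2+\sigma_i^2-\sigma_j^2)$. Sum, and apply
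Lemma~\ref{l:sum}\ref{l:sum1}, noting that $\alpha_j\ge\|v\|$ and
$\sigma_j\ge\|v\|$.
\end{proof}

Our last example shows that Theorem~\ref{t:plane} is special to the plane: a
spiral in space turns more cheaply than any planar orbit.

\begin{example}\label{ex:spiral}
There is $c>1$ such that, for every sufficiently small $\theta>0$, some
fixed-point free nonexpansive $T\colon\RR^3\to\RR^3$ has an orbit with
$\Lambda(n)\to\infty$ and
\[
N_\theta(n)\ge c\,\frac{\Lambda(n)}{\ln\sec\theta}-O(1).
\]
\end{example}

\begin{proof}
We first choose the parameters. For $\psi>0$ and $\omega>0$, set
\[
H(\psi):=\frac{1-\cos\psi}{\psi},\qquad
H_\omega(\psi):=\frac{(1-\cos\psi)\coth\big(\psi/(2\omega)\big)
-\omega\sin\psi}{\psi}.
\]
Outside $[1,3]$ we have $H\le2/3<H(2\pi/3)$. So $H$ attains its maximum
$M>2/3$ at some $\psi_0\in[1,3]$. Since $0\le\coth t-1\le1/t$, we have
$H_\omega\le H+2\omega$ everywhere. On $[1,3]$,
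\[
H_\omega-H\le2\big(\coth(1/(2\omega))-1\big)-\tfrac13\omega\sin3,
\]
and the right side is negative for small $\omega$. Hence we can fix $\omega>0$
and $\mu>0$ such that $\sup H_\omega<\mu<M$.

For small $r>0$, put $\beta:=1-\mu\omega r\in\left]1/2,1\right[$ and
\[
\zeta(t):=t^\beta\big(\sqrt{1-r},\ \sqrt r\cos(\omega\ln t),\
\sqrt r\sin(\omega\ln t)\big)\qquad(t\ge1).
\]
Let $1\le s<t$, $u:=\ln(t/s)$ and $\psi:=\omega u$. Then
$\|\zeta(t)\|=t^\beta$ and
\begin{equation}\label{e:spiral}
\scal{\zeta(s)}{\zeta(t)}=(st)^\beta\big(1-r(1-\cos\psi)\big).
\end{equation}
Differentiation gives
\[
(\partial_s+\partial_t)\|\zeta(s)-\zeta(t)\|^2
=2\beta(st)^\beta\Big(\frac1s+\frac1t\Big)\big(rG(u)-R(u)\big),
\]
where
\[
G(u):=1-\cos\psi-\frac\omega\beta\sin\psi\,\tanh\frac u2,\qquad
R(u):=1-\frac{\cosh\big((\beta-\frac12)u\big)}{\cosh(u/2)}.
\]
We claim that $rG\le R$ when $r$ is small. Fix $U>0$ with
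$\mu\omega U\tanh(U/2)>2+2\omega$. By the mean value theorem,
$R(u)=\mu r\psi\sinh(\xi u)/\cosh(u/2)$ for some
$\xi\in[\beta-\frac12,\frac12]$. So, as $r\to0$ and uniformly for $0<u\le U$,
\[
\frac{R(u)}{r\psi\tanh(u/2)}\to\mu
\qquad\text{and}\qquad
\frac{G(u)}{\psi\tanh(u/2)}\to H_\omega(\psi).
\]
This proves the claim for $u\le U$. For $u\ge U$ and small $r$, we have
$R(u)\ge R(U)\ge r(2+2\omega)\ge rG(u)$, because $R$ is increasing.

It follows that $\zeta(n)\mapsto\zeta(n+1)$, $n\ge1$, is nonexpansive. By
Kirszbraun's theorem \cite{Kirszbraun}, it extends to a nonexpansive
$T\colon\RR^3\to\RR^3$. The orbit of $x=\zeta(1)$ is unbounded, so
$\Fix T=\varnothing$, and $\Lambda(n)=\mu\omega r\ln n+O(1)$.

Given a small $\theta$, choose $r$ so that $1-\cos\theta=r(1-\cos\psi_0)$.
Starting from a large integer $t_0$, let
$t_{i+1}:=\lceil e^{\psi_0/\omega}t_i\rceil$. Then
$\psi_0\le\omega\ln(t_{i+1}/t_i)\le\pi$, so
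$\angle(\zeta(t_i),\zeta(t_{i+1}))\ge\theta$ by \eqref{e:spiral}. Also,
$\ln t_i=i\psi_0/\omega+O(1)$. Therefore
\[
N_\theta(n)\ge\frac{\omega}{\psi_0}\ln n-O(1)
=\frac{\Lambda(n)}{\mu r\psi_0}-O(1).
\]
Since $\ln\sec\theta\ge1-\cos\theta=Mr\psi_0$, we may take $c=M/\mu$.
\end{proof}

\subsection{Conclusion}

By Pazy's theorem, an orbit of linear growth makes only finitely many turns
through a given angle. Inequality \eqref{e:main} extends this to all growth
rates. For example, $N_\theta(n)=O(\ln n)$ always, and
$N_\theta(n)=O(\ln\ln n)$ if $\|x_n\|\ge n/\ln n$ for large $n$. The optimal
constant in \eqref{e:main} is $1$ in the plane and for compositions of two
proximity operators. For general mappings in dimension at least three, we have
shown only that it lies strictly between $1$ and $\infty$, and its value is
open. The proofs of Theorem~\ref{t:prox}\ref{t:prox1}--\ref{t:prox2} and
Corollary~\ref{c:var} work in any Hilbert space, whereas our bounds on
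$N_\theta$ use compactness through Lemma~\ref{l:mono}.

\begin{thebibliography}{99}
\small

\bibitem{AR} J.~Avigad and J.~Rute, Oscillation and the mean ergodic theorem
for uniformly convex Banach spaces, \emph{Ergodic Theory Dynam. Systems}~35
(2015); arXiv:1203.4124.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BDM} H.H.~Bauschke, G.R.~Douglas, and W.M.~Moursi, On a result of Pazy
concerning the asymptotic behaviour of nonexpansive mappings, \emph{J. Fixed
Point Theory Appl.}~18 (2016), 297--307; arXiv:1505.04129.

\bibitem{BD} A.~B\"ohm and A.~Daniilidis, Ubiquitous algorithms in convex
optimization generate self-contracted sequences, arXiv:2003.04201.

\bibitem{Brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

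\bibitem{Calka} A.~Ca{\l}ka, On conditions under which isometries have bounded
orbits, \emph{Colloq. Math.}~48 (1984), 219--227.

\bibitem{GK} A.W.~Guti\'errez and A.~Karlsson, Comments on the cosmic
convergence of nonexpansive maps, arXiv:2103.14499.

\bibitem{JDST} Z.~Ji, M.~Dud\'ik, R.E.~Schapire, and M.~Telgarsky, Gradient
descent follows the regularization path for general losses, \emph{COLT} 2020;
arXiv:2006.11226.

\bibitem{JOR} R.L.~Jones, I.V.~Ostrovskii, and J.M.~Rosenblatt, Square
functions in ergodic theory, \emph{Ergodic Theory Dynam. Systems}~16 (1996),
267--305.

\bibitem{Kirszbraun} M.D.~Kirszbraun, \"Uber die zusammenziehende und
Lipschitzsche Transformationen, \emph{Fund. Math.}~22 (1934), 77--108.

\bibitem{KN} E.~Kohlberg and A.~Neyman, Asymptotic behavior of nonexpansive
mappings in normed linear spaces, \emph{Israel J. Math.}~38 (1981), 269--275.

\bibitem{Moreau} J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace
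hilbertien, \emph{Bull. Soc. Math. France}~93 (1965), 273--299.

\bibitem{Neyman} A.~Neyman, Stochastic games and nonexpansive maps, in
\emph{Stochastic Games and Applications}, Kluwer, 2003, 397--415.

\bibitem{Pazy} A.~Pazy, Asymptotic behavior of contractions in Hilbert space,
\emph{Israel J. Math.}~9 (1971), 235--240.

\bibitem{Rock} R.T.~Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{Ryu} E.K.~Ryu, Cosmic divergence, weak cosmic convergence, and fixed
points at infinity, \emph{J. Fixed Point Theory Appl.}~20 (2018);
arXiv:1709.02838.

\end{thebibliography}
\end{document}
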